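\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm,hyperref}
\usepackage[margin=0.9in]{geometry}

\def\X{{\mathcal{X}}}
\def\Y{{\mathcal{Y}}}
\def\Ev{{\mathcal{E}}}
\def\E{{\mathbb{E}}}
\def\R{{\mathbb{R}}}
\def\P{{\mathbb{P}}}
\def\Q{{\mathbb{Q}}}
\def\I{{\mathbbm{1}}}
\def\etaKL{{\eta_{\textsf{\tiny KL}}}}
\def\etaChi{{\eta_{\chi^2}}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Tensorizing Linear Bounds between\\Contraction Coefficients for Memoryless\\Channels with Dependent Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

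\begin{abstract}
Makur and Zheng bounded the contraction coefficients of a finite source-channel pair, for Kullback-Leibler (KL) divergence and a class of $f$-divergences, by a multiple of the coefficient for $\chi^2$-divergence. Their multiplier is inversely proportional to the smallest source probability, so it typically grows exponentially with the block length, and they asked for linear bounds whose constants tensorize. We prove such a bound for an arbitrary finite-alphabet source sent through a memoryless channel: $\etaKL \leq C(1+\Gamma)\Psi\,\etaChi$. Here $C$ is a large absolute constant, $\Psi$ is an explicit function of the input law, and $\Gamma$, which is assumed finite, is an explicit function of the output law. Both $\Psi$ and $\Gamma$ tensorize. For every Markov source, $\Psi$ is the reciprocal of the smallest single-letter probability. If the letter channels have bounded likelihood ratios, the constant therefore depends on neither the block length nor the mixing time. We show that the linear dependence on $\Psi$ is optimal, and that a polynomial dependence on $\Gamma$ is necessary. For a class of $f$-divergences containing that of Makur and Zheng, the same bound holds with one more factor, which is at most logarithmic in their multiplier. This factor has the optimal order for independent uniform bits, which identifies the members of the class that admit a constant independent of the block length.
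\end{abstract}

\tableofcontents

\section{Introduction}
\label{Sec: Introduction}

The contraction coefficient of a source-channel pair is the best constant in its strong data processing inequality \cite{AG,Raginsky,PW}. For $\chi^2$-divergence this constant is a squared singular value. For KL divergence and most other $f$-divergences it is the value of a non-convex problem, and it is at least as large as the $\chi^2$ coefficient. Makur and Zheng \cite{MZ} proved reverse inequalities, which they called linear bounds. In the KL case, their bound loses a factor equal to the reciprocal of the smallest source probability. As they observed, this factor is exponential in the length of a block of letters, although the two coefficients being compared do not change when independent copies are added. They repaired the bound for independent and identically distributed (i.i.d.) pairs, and proposed the search for linear bounds with tensorizing constants as an open direction \cite[Sections IV-D and VII]{MZ}.

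This paper gives such a bound for memoryless channels, without assuming that the source letters are independent. The smallest probability of a whole block is replaced by a quantity that measures how much the past of the source can reveal about its present and future. A second quantity measures the memory of the output, and must be finite. For a Markov source and a channel with bounded likelihood ratios, the result is the bound of \cite{MZ} with the smallest probability of \emph{one letter}, up to a factor that depends only on those ratios. The chain may be inhomogeneous, non-reversible, and arbitrarily slow to mix. The gain concerns long blocks: for a single letter we recover the KL bound of \cite{MZ} only up to an absolute constant.

\subsection{Outline}

Section \ref{Sec: Overview} collects definitions, reviews earlier bounds, and introduces the two memory parameters. Section \ref{Sec: Main} states and discusses the results. The main bound is proved in section \ref{Sec: Proof}, the lower bounds on its constant in section \ref{Sec: Lower}, and the extension to $f$-divergences in section \ref{Sec: f}. Section \ref{Sec: Conclusion} lists what remains open.

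\section{Overview of Contraction Coefficients}
\label{Sec: Overview}

\subsection{Contraction Coefficients of Source-Channel Pairs}

All alphabets are finite, and all logarithms are natural. For a convex function $f:[0,\infty) \to \R$ with $f(1) = 0$ and probability mass functions (pmfs) $R \ll P$, let $D_f(R\|P) \triangleq \E_P[f(R(X)/P(X))]$. The choices $f(t) = t\log t$ and $f(t) = (t-1)^2$ give the KL divergence $D(R\|P)$ and the $\chi^2$-divergence $\chi^2(R\|P)$. We write $\|g\|_{P} \triangleq \E_P[g^2]^{1/2}$.

\begin{definition}[Contraction Coefficient]
For a source pmf $P$ and a channel $W$, let:
$$ \eta_f(P,W) \triangleq \sup_{R \ll P:\; D_f(R\|P) > 0} \frac{D_f(RW\|PW)}{D_f(R\|P)} $$
with value $0$ if no such $R$ exists. The KL and $\chi^2$ cases are denoted $\etaKL$ and $\etaChi$. We drop the arguments when they are clear.
\end{definition}

We will use the following standard facts, all of which are reviewed in \cite[Section II]{MZ}.

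\begin{proposition}[Properties of Contraction Coefficients]
\label{Prop: Known}
Let $X \sim P$ be the input of $W$, let $Y$ be the output, and let $P_Y = PW$.
\begin{enumerate}
\item \emph{(Normalization \cite{AG})} We have $0 \leq \etaChi \leq \etaKL \leq 1$, and each coefficient vanishes exactly when $X$ and $Y$ are independent.
\item \emph{(Maximal Correlation)} $\etaChi$ is the least constant such that $\Var(\E[g(Y)|X]) \leq \etaChi \Var(g(Y))$ for all $g$. It is also the squared spectral norm of the matrix with entries $\sqrt{P(x)P_Y(y)}\,\big(W(y|x)/P_Y(y) - 1\big)$.
\item \emph{(Tensorization \cite{Witsenhausen})} $\etaChi(P \times P', W \times W') = \max\{\etaChi(P,W),\etaChi(P',W')\}$.
\item \emph{(Total Variation Bound \cite{CIR})} $\etaChi$ is at most the largest total variation (TV) distance between two rows of $W$.
\end{enumerate}
\end{proposition}

From now on, the input is a block $X = X_1^n = (X_1,\dots,X_n)$ with an arbitrary pmf $P$ on $\X_1 \times \dots \times \X_n$. Unless stated otherwise, the channel is \emph{memoryless}:
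$$ W(y_1^n|x_1^n) = \prod_{t=1}^{n} W_t(y_t|x_t), \qquad y_t \in \Y_t . $$
The letter channels $W_t$ may differ. Every finite source-channel pair has this form with $n = 1$. We delete letters of probability zero from all $\X_t$ and $\Y_t$, but $P$ need not have full support. Marginal and conditional probabilities are written as $P(x_s^t)$, $P_Y(y_t|y_s^{t-1})$, and so on. The smallest block and letter probabilities are:
$$ p_{\star} \triangleq \min_{x_1^n :\, P(x_1^n) > 0} P(x_1^n), \qquad p_{\circ} \triangleq \min_{1 \leq t \leq n} \, \min_{x \in \X_t} P_{X_t}(x) . $$

\subsection{Known Linear Bounds}
\label{Sec: Known}

The main bound of Makur and Zheng \cite[Theorem 8, Corollary 9]{MZ} reads:
\begin{equation}
\label{Eq: MZ}
\eta_f \leq \frac{f'(1) + f(0)}{f''(1)\,p_{\star}} \, \etaChi , \qquad \text{and in particular} \qquad \etaKL \leq \frac{\etaChi}{p_{\star}} .
\end{equation}
It holds for every channel. It requires that $f$ be thrice differentiable at unity with $f''(1) > 0$, that it satisfy a Pinsker-type condition, and that $(f(t) - f(0))/t$ be concave. They also refine the KL constant \cite[Theorem 10]{MZ}, and Raginsky \cite{Raginsky} independently found related bounds. The classical case of an estimate of Gao and Rouz\'{e} \cite[Lemma 2.2]{GR} gives a KL constant of order $1/(p_{\star}\log(1/p_{\star}))$. Comparisons for further divergences appear in \cite{NS,GZB,VEG}. Since $1/p_{\star}$ is at least the size of the support of $P$, the constants just quoted are exponential in $n$ for sources of full support on non-trivial alphabets.

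For memoryless channels, known results already give a constant that is linear in $n$. Ordentlich and Polyanskiy \cite[Equation (2)]{OP} bound $\etaKL$ by the largest value of $\sum_y (\sqrt{W(y|x)} - \sqrt{W(y|x')})^2$. This squared Hellinger distance is subadditive over letters and is dominated by $\chi^2$-divergence. Since $\chi^2(W_t(\cdot|x)\|P_{Y_t}) \leq \etaChi/p_{\circ}$, the triangle inequality yields:
\begin{equation}
\label{Eq: Linear in n}
\etaKL \leq \frac{4n}{p_{\circ}} \, \etaChi .
\end{equation}

Two kinds of results are free of $n$. For i.i.d.\ pairs, \cite[Corollary 20]{MZ} obtains the constant $1/p_{\circ}$ by applying \eqref{Eq: MZ} to a single letter. This argument needs exact independence. For weakly dependent sources, block factorization inequalities for entropy \cite{CP,CLV,BCCPSV} control KL contraction when a random subset of the letters is observed. They assume spatial mixing or spectral independence under all conditionings of the source. Their constants grow with the strength of the dependence, and they do not compare $\etaKL$ with the $\chi^2$ coefficient of a given channel. We know of no earlier linear bound for Markov sources that is uniform in both the block length and the mixing time.

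\subsection{Memory Parameters}

\begin{definition}[Memory Parameters]
\label{Def: Memory}
The \emph{input memory} and the \emph{output memory} are:
\begin{align}
\Psi & \triangleq \max_{1 \leq t \leq n} \; \max_{x_1^n :\, P(x_1^n) > 0} \; \frac{P(x_1^n)}{P(x_1^t)\,P(x_t^n)} , \\
\Gamma & \triangleq \max_{1 \leq s \leq t \leq n} \; \max_{y_1^t} \; \log \frac{P_Y(y_t|y_s^{t-1})}{P_Y(y_t|y_1^{t-1})} .
\end{align}
For $s = t$, the numerator in the second line is $P_{Y_t}(y_t)$. We set $\Gamma = \infty$ if $P_Y$ vanishes somewhere on $\Y_1 \times \dots \times \Y_n$.
\end{definition}

The two words in the denominator of $\Psi$ share the letter $x_t$. Apart from this overlap, $\Psi$ is the $\psi^*$ coefficient of mixing theory \cite{Bradley}. We will not need any decay of dependence with distance. The parameter $\Gamma \geq 0$ measures how much more likely an output letter can appear when the remote past is forgotten.

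\begin{proposition}[Properties of Memory Parameters]
\label{Prop: Memory}
\leavevmode
\begin{enumerate}
\item \emph{(Tensorization)} If two independent source-channel pairs with parameters $(\Psi,\Gamma)$ and $(\Psi',\Gamma')$ are concatenated, the result has parameters $(\max\{\Psi,\Psi'\},\max\{\Gamma,\Gamma'\})$.
\item \emph{(Range)} $1/p_{\circ} \leq \Psi \leq 1/p_{\star}$.
\item \emph{(Markov and Hidden Markov Sources)} Suppose each $X_t$ is a function of $S_t$, where $S_1^n$ is a finite Markov chain whose positive marginal probabilities are all at least $q$. Then $\Psi \leq 1/q$. In particular, $\Psi = 1/p_{\circ}$ for every Markov source.
\item \emph{(Bounded Likelihood Ratios)} We have $\Gamma \leq \log \kappa$ under either of these conditions:
\begin{enumerate}
\item $W_t(y|x) \leq \kappa\, W_t(y|x')$ for all $t,y,x,x'$;
\item $P_{X_t|X_1^{t-1}}(x|a) \leq \kappa\, P_{X_t|X_1^{t-1}}(x|b)$ for all $t,x$ and all pasts $a,b$ of positive probability.
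\end{enumerate}
In particular, $\Gamma = 0$ when the source letters are independent.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{App: Memory}.
\end{proof}

\section{Main Results and Discussion}
\label{Sec: Main}

Our results answer three questions.
\begin{enumerate}
\item \textit{Is there a linear bound for dependent sources whose constant is built from tensorizing quantities?} \\
Yes, if the channel is memoryless and $\Gamma < \infty$. See Theorem \ref{Thm: Main} and Corollary \ref{Cor: Markov} in subsection \ref{Sec: Main KL}.
\item \textit{Are both memory parameters, and the assumption on the channel, needed?} \\
None of them can be dropped. See Theorem \ref{Thm: Lower} in subsection \ref{Sec: Main Lower}.
\item \textit{Which of the $f$-divergences in \eqref{Eq: MZ} admit a constant that does not grow with $n$?} \\
Theorem \ref{Thm: f} in subsection \ref{Sec: Main f} gives a necessary and sufficient condition.
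\end{enumerate}

\subsection{A Tensorizing Linear Bound}
\label{Sec: Main KL}

\begin{theorem}[Tensorizing KL Contraction Coefficient Bound]
\label{Thm: Main}
For every $n \geq 1$, every source $P$, and every memoryless channel $W$ such that $\Gamma < \infty$, we have:
$$ \etaKL(P,W) \leq C \, (1 + \Gamma) \, \Psi \, \etaChi(P,W) $$
with $C = 2 \times 10^4$.
\end{theorem}

The proof is in section \ref{Sec: Proof}. Parts 3 and 4 of Proposition \ref{Prop: Memory} turn the constant into a single-letter expression.

\begin{corollary}[Bound for Markov Sources]
\label{Cor: Markov}
Let $X_1^n$ be any finite Markov chain and let $W$ be memoryless. Suppose that either the letter channels or the transition matrices have likelihood ratios at most $\kappa$, in the sense of part 4 of Proposition \ref{Prop: Memory}. Then:
$$ \etaChi \leq \etaKL \leq \frac{C\,(1 + \log \kappa)}{p_{\circ}} \, \etaChi . $$
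\end{corollary}

Three remarks are in order. Firstly, for $n = 1$ we have $\Gamma = 0$ and $\Psi = 1/p_{\star}$, and for i.i.d.\ pairs we have $\Gamma = 0$ and $\Psi = 1/p_{\circ}$. Up to the factor $C$, Theorem \ref{Thm: Main} therefore contains both the KL bound in \eqref{Eq: MZ} and its i.i.d.\ repair. In these two cases the earlier bounds are numerically better. We have not tried to optimize $C$.

Secondly, consider a binary Markov source with uniform marginals and positive transition probabilities, sent through a binary symmetric channel with crossover probability in $[1/4,3/4]$. The constant in \eqref{Eq: MZ} is at least $2^n$, and the constant in \eqref{Eq: Linear in n} is $8n$. The constant in Corollary \ref{Cor: Markov} is below $10^5$ for every $n$, however rarely the source changes state.

Thirdly, the theorem also covers finite intersymbol interference. Suppose the outputs are conditionally independent given the input, and the conditional law of $Y_t$ depends only on the window $X_{t-m}^t$. Taking the windows as letters makes the channel memoryless and leaves the contraction coefficients unchanged. The windows of a Markov source form a Markov chain, so $\Psi$ is then the reciprocal of the smallest positive window probability.

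\subsection{Lower Bounds on the Constant}
\label{Sec: Main Lower}

\begin{theorem}[Lower Bounds on the Constant]
\label{Thm: Lower}
\leavevmode
\begin{enumerate}
\item Fix $p \in (0,1/2]$ and $\gamma > 0$. Over all $n$, all stationary binary Markov sources with $P_{X_t}(1) = p$, and all memoryless channels with $\Gamma \leq \gamma$, the supremum of $\etaKL/\etaChi$ is at least $1/(4p) = \Psi/4$.
\item For every sufficiently large $\gamma$, there are a (time inhomogeneous) Markov source with $\Psi = 6$ and a memoryless channel with $\Gamma \leq \gamma$ such that $\etaKL/\etaChi \geq \frac{1}{33}\sqrt{\gamma/\log\gamma}$.
\item For every $n$, there are a source on $\{-1,1\}^n$ with $p_{\circ} = 1/2$ and a memoryless channel with $\Gamma \leq 1$ such that $\etaKL/\etaChi \geq n/(5\log(2n))$.
\item For every non-constant source, there is a binary-output channel acting on the whole block such that $\etaKL/\etaChi \geq 1/(5 p_{\star}\log(1/p_{\star}))$.
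\end{enumerate}
\end{theorem}

This is proved in section \ref{Sec: Lower}. By part 1 and Theorem \ref{Thm: Main}, the best constant for Markov sources with $p_{\circ} \geq p$ and memoryless channels with $\Gamma \leq 1$ has order exactly $1/p$. Thus the logarithm that can be saved for one letter \cite{GR} cannot be saved for Markov sources. Part 2 shows that $1 + \Gamma$ cannot be replaced by $(1+\Gamma)^{a}$ for any $a < 1/2$. Part 3 shows that $\Psi$ cannot be replaced by $1/p_{\circ}$ for general sources, for which \eqref{Eq: Linear in n} is tight in $n$ up to a logarithm. Part 4 shows that a constant depending only on the source must be exponential in $n$ if all channels are allowed, even when the source is i.i.d.

\subsection{Linear Bounds for $f$-Divergences}
\label{Sec: Main f}

Let $f:[0,\infty) \to \R$ be continuous and convex with $f(1) = 0$, and twice differentiable at unity with $f''(1) > 0$. Put $\tilde{f}(t) \triangleq f(t) - f'(1)(t-1)$. This function defines the same divergence as $f$ and is positive for $t \neq 1$. We call $f$ \emph{regular} if, in addition:
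\begin{equation}
\label{Eq: Doubling}
\sup_{t \geq 2} \frac{\tilde{f}(2t)}{\tilde{f}(t)} < \infty .
\end{equation}
Concavity of $(f(t) - f(0))/t$ implies \eqref{Eq: Doubling}, as shown in Appendix \ref{App: Regular}. So every $f$ allowed in \eqref{Eq: MZ} is regular. Define:
$$ \phi(t) \triangleq t\log t - t + 1, \qquad \omega(t) \triangleq \frac{\tilde{f}(t)}{\phi(t)}, \qquad K_f(T) \triangleq \max_{1 \leq a \leq b \leq T} \frac{\omega(a)}{\omega(b)} . $$
With $\omega(1) = f''(1)$, the function $\omega$ is continuous and positive on $[0,\infty)$.

\begin{theorem}[Contraction Coefficient Bound for $f$-Divergences]
\label{Thm: f}
For every regular $f$, there are constants $c_f, C_f > 0$, depending only on $f$, with the following properties.
\begin{enumerate}
\item For every source and every memoryless channel such that $\Gamma < \infty$:
$$ \eta_f \leq C_f \, K_f(1/p_{\star}) \, (1 + \Gamma) \, \Psi \, \etaChi . $$
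Moreover, $K_f(T) \leq C_f \log T$ for all $T \geq 2$.
\item For $n$ independent uniform bits, some memoryless erasure channel satisfies $\eta_f \geq c_f K_f(2^n)\,\etaChi > 0$.
\end{enumerate}
\end{theorem}

The proof is in section \ref{Sec: f}. For $n$ independent uniform bits and memoryless channels, the two parts show that the best constant has order exactly $K_f(2^n)$, whereas \eqref{Eq: MZ} gives order $2^n$. They also show that Theorem \ref{Thm: Main} extends to a regular $f$, with $C$ depending on $f$, if and only if $K_f$ is bounded. For example, $K_f$ is bounded for the Hellinger divergences $f(t) = (t^{\alpha}-1)/(\alpha-1)$ of order $\alpha > 1$, and $K_f(2^n)$ has order $n$ for $0 < \alpha < 1$.

\section{Proof of the Tensorizing Linear Bound}
\label{Sec: Proof}

Throughout this section, let:
\begin{equation}
\label{Eq: Parameters}
u \triangleq \Psi\,\etaChi, \qquad L \triangleq 8(1+\Gamma), \qquad \delta \triangleq 500 L u, \qquad B \triangleq \delta/20 .
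\end{equation}
Theorem \ref{Thm: Main} asserts that $\etaKL \leq 5\delta$. By part 1 of Proposition \ref{Prop: Known}, we may assume that $0 < \delta < 1/5$. Note that $u \leq \delta/4000$. Fix a pmf $R \ll P$, and let $\P$ and $\Q$ be the joint laws of $(X,Y)$ when the input has pmf $P$ and $R$, respectively.

We will bound the output divergence by the expectation of a sum of one-step test statistics, and cut this sum into random segments. Each segment contributes at most $\delta/4$ in expectation. With probability at least one half, a segment either reaches time $n$ or uses up a fixed amount of input divergence or of output signal. This limits the number of segments, and gives the desired inequality with an additive error. Tensor powers then remove the error.

Several ingredients are borrowed. Stopping and restarting a process with bounded conditional oscillation is the method of John and Nirenberg \cite{JN}. L\^{e} \cite[Theorem 3.4]{Le} cuts time into deterministic pieces of equal oscillation to obtain exponential moment bounds. In our setting the statistic lives on the output while the divergence is spent on the input, so each cut uses one stopping time from each side. The logarithm of an averaged likelihood ratio is a familiar device in the theory of maximum likelihood \cite{vdG}, and the tensor power trick is standard.

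\subsection{Influence of the Past on Future Outputs}

Let $\bar{P}_t$ be the law of $Y_t^n$ under $\P$. A \emph{forecast at time $t$} is any mixture of the laws $P_{Y_t^n|X_1^t = x_1^t}$ with $P(x_1^t) > 0$. Because the channel is memoryless, $Y_1^{t-1} \to X_1^t \to Y_t^n$ is a Markov chain. Hence $P_{Y_t^n|Y_1^{t-1} = y_1^{t-1}}$ is a forecast for every $y_1^{t-1}$. For a function $g$ of $y_t^n$, write:
$$ \bar{g}(x_t^n) \triangleq \sum_{y_t^n} g(y_t^n) \prod_{i=t}^{n} W_i(y_i|x_i) . $$

\begin{lemma}[Influence of the Past]
\label{Lemma: Past}
\leavevmode
\begin{enumerate}
\item Every forecast $\nu$ at time $t$ satisfies $\chi^2(\nu\|\bar{P}_t) \leq u$. Every mixture $q$ of the rows of $W_t$ satisfies $\chi^2(q\|P_{Y_t}) \leq u$.
\item If $g$ has mean zero under some forecast at time $t$, then $\E_{\P}[\bar{g}(X_t^n)^2 \,|\, X_1^t] \leq 4u\,\|g\|_{\bar{P}_t}^2$.
\end{enumerate}
\end{lemma}

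\begin{proof}
Let $g$ be arbitrary, with mean $\mu$ under $\bar{P}_t$. By Definition \ref{Def: Memory}, the conditional pmf of $X_t^n$ given $X_1^t$ is at most $\Psi$ times its unconditional pmf. Part 2 of Proposition \ref{Prop: Known} then gives:
\begin{equation}
\label{Eq: Conditional variance}
\E_{\P}\big[(\bar{g}(X_t^n) - \mu)^2 \,\big|\, X_1^t\big] \leq \Psi \Var_{\P}(\bar{g}(X_t^n)) \leq u \, \|g\|_{\bar{P}_t}^2 .
\end{equation}
By the Cauchy-Schwarz inequality and averaging, every forecast $\nu$ satisfies:
\begin{equation}
\label{Eq: Forecast mean}
|\E_{\nu}[g] - \mu| \leq \sqrt{u}\,\|g\|_{\bar{P}_t} .
\end{equation}
The choice $g = \nu/\bar{P}_t - 1$ gives $\chi^2(\nu\|\bar{P}_t) \leq u$. Each mixture of rows of $W_t$ is the $Y_t$-marginal of a forecast, so data processing completes part 1. In part 2, \eqref{Eq: Forecast mean} gives $|\mu| \leq \sqrt{u}\,\|g\|_{\bar{P}_t}$, and the claim follows from \eqref{Eq: Conditional variance} and the triangle inequality.
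\end{proof}

\subsection{One-Step Test Statistics}

For each history $y_1^{t-1}$, let $p_t$ and $r_t$ be the conditional pmfs of $Y_t$ under $\P$ and $\Q$. Since $\Gamma < \infty$, the pmf $p_t$ is defined and positive for every history. If the history has $\Q$-probability zero, we set $r_t = p_t$. Both pmfs are mixtures of the rows of $W_t$. Define:
$$ z_t \triangleq \frac{r_t}{p_t}, \qquad \zeta_t \triangleq \log\frac{1 + z_t}{2}, \qquad \xi_t \triangleq \zeta_t - \E_{p_t}[\zeta_t], \qquad w_t \triangleq \E_{r_t}[\xi_t] = \E_{p_t}[(z_t - 1)\zeta_t] . $$
Thus $\xi_t$ is a function of $y_1^t$ with $\E_{p_t}[\xi_t] = 0$, and $w_t$ is a function of $y_1^{t-1}$. The product $(z_t - 1)\zeta_t$ is non-negative, so $w_t \geq 0$.

\begin{lemma}[Properties of the Test Statistics]
\label{Lemma: Tests}
For every $t$ and every history:
\begin{enumerate}
\item $D(r_t\|p_t) \leq 2w_t$ and $\xi_t \geq -\log 2$.
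\item $\E_{p_t}[\xi_t^2] \leq 0.7\,w_t$.
\item $e^{\Gamma}\,\E_{p_t}[\xi_t^2\,\I\{\xi_t > L\}] \leq w_t/90$.
\item $|\E_q[\xi_t]| \leq Lu$ for every mixture $q$ of the rows of $W_t$. In particular, $w_t \leq Lu$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $t$. The bound $\zeta \geq -\log 2$ and Jensen's inequality give $-\log 2 \leq \E_p[\zeta] \leq 0$. Therefore $\zeta \leq \xi \leq \zeta + \log 2$.

\textbf{Part 1:} Use $\xi \geq \zeta \geq \max\{\frac{1}{2}\log z, -\log 2\}$.

\textbf{Part 2:} By concavity of $\zeta$ as a function of $z$, we have $0 \leq \zeta \leq (z-1)/2$ for $z \geq 1$, and $(z-1)\log 2 \leq \zeta \leq 0$ for $0 \leq z \leq 1$. Hence $\zeta^2 \leq 0.7\,(z-1)\zeta$. Centering does not increase the second moment.

\textbf{Part 3:} Where $\xi > L \geq 8$, we have $\zeta \geq \xi/2$ and $z - 1 = 2e^{\zeta} - 2 \geq e^{\xi} - 2 \geq e^{\xi}/2$. On this set:
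$$ \frac{e^{\Gamma}\xi^2}{(z-1)\zeta} \leq 4\xi e^{\Gamma - \xi} \leq 4Le^{\Gamma - L} = 32(1+\Gamma)e^{-7\Gamma - 8} \leq 32e^{-8} < \frac{1}{90} . $$

\textbf{Part 4:} Let $\pi = P_{Y_t}$ and $m = (r+p)/2$. The case $s = t$ in the definition of $\Gamma$ gives $p \geq e^{-\Gamma}\pi$. So $p/\pi$ and $m/\pi$ are both at least $e^{-\Gamma-1}$. For $v \geq e^{-\Gamma-1}$, we have $|\log v| \leq (2+\Gamma)|v-1|$. This is clear for $v \geq 1$, and for $v < 1$ it follows from $-\log v = -(1-v)\log v - v\log v$ and $-v\log v \leq 1 - v$. Since $\zeta = \log(m/\pi) - \log(p/\pi)$, part 1 of Lemma \ref{Lemma: Past} gives $\|\zeta\|_{\pi} \leq 2(2+\Gamma)\sqrt{u}$. It also gives $\|(q-p)/\pi\|_{\pi} \leq 2\sqrt{u}$. By the Cauchy-Schwarz inequality:
$$ |\E_q[\xi]| = \Big|\sum_{y} (q(y) - p(y))\,\zeta(y)\Big| \leq 4(2+\Gamma)u \leq Lu . $$
Taking $q = r$ bounds $w$.
\end{proof}

On the input side, let $d_t \triangleq D(R(\cdot|x_1^{t-1})\|P(\cdot|x_1^{t-1}))$ be the divergence between the conditional pmfs of $X_t$. It is a function of $x_1^{t-1}$. We take $R(\cdot|x_1^{t-1}) = P(\cdot|x_1^{t-1})$ when $R(x_1^{t-1}) = 0 < P(x_1^{t-1})$, and we set $d_{n+1} = 0$. The chain rule and part 1 of Lemma \ref{Lemma: Tests} give:
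\begin{equation}
\label{Eq: Chain rules}
D(R\|P) = \E_{\Q}\Big[\sum_{t=1}^{n} d_t\Big], \qquad D(RW\|PW) \leq 2S, \qquad S \triangleq \E_{\Q}\Big[\sum_{t=1}^{n} w_t\Big] = \E_{\Q}\Big[\sum_{t=1}^{n} \xi_t\Big] .
\end{equation}

\subsection{Bounds for a Single Segment}
\label{Sec: Segment}

Fix a starting time $s$ and a value $(x_1^s,y_1^{s-1})$ of $(X_1^s,Y_1^{s-1})$ with positive $\Q$-probability. Let $\P_s$ and $\Q_s$ be the laws $\P$ and $\Q$ conditioned on this value. Under them, $X_{s+1}^n$ has pmf $P(\cdot|x_1^s)$ and $R(\cdot|x_1^s)$, respectively. Under both, $Y_s^n$ is obtained by sending $X_s^n$ through the channel.

Let $M_t \triangleq \sum_{i=s}^{t}\xi_i$, with $M_{s-1} = 0$. Define a stopping time of the output sequence:
\begin{equation}
\label{Eq: tau}
\tau \triangleq \min\Big\{t \geq s : \; t = n, \;\text{ or }\; \sum_{i=s}^{t} w_i > \delta, \;\text{ or }\; |M_t| > L \Big\} .
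\end{equation}
Part 4 of Lemma \ref{Lemma: Tests} bounds the overshoot. For every output sequence:
\begin{equation}
\label{Eq: Budget}
\sum_{i=s}^{\tau} w_i \leq \delta' \triangleq \delta + Lu = 1.002\,\delta .
\end{equation}
Next, average the stopped sum over the channel noise. With $a \wedge b = \min\{a,b\}$, let:
$$ A_t \triangleq \sum_{y_s^t} M_{t \wedge \tau}(y_1^t) \prod_{i=s}^{t} W_i(y_i|X_i), \qquad A_{s-1} \triangleq 0 . $$
This is a function of $X_s^t$, and it equals $\E[M_{t\wedge\tau}|X_1^n]$ under both $\P_s$ and $\Q_s$.

\begin{lemma}[Bounded Mean Oscillation]
\label{Lemma: BMO}
For $s \leq t \leq n$, we have $|A_t - A_{t-1}| \leq Lu$ and:
$$ \E_{\P_s}\big[(A_n - A_{t-1})^2 \,\big|\, X_1^t\big] \leq B^2 . $$
\end{lemma}

\begin{proof}
The increment $M_{t\wedge\tau} - M_{(t-1)\wedge\tau}$ equals $\xi_t\I\{\tau \geq t\}$, and the event $\{\tau \geq t\}$ is determined by $y_1^{t-1}$. So the first claim follows from part 4 of Lemma \ref{Lemma: Tests}.

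For the second claim, fix $y_s^{t-1}$ and regard $g \triangleq M_{\tau} - M_{(t-1)\wedge\tau}$ as a function of $y_t^n$. The difference $A_n - A_{t-1}$ is the average of the corresponding functions $\bar{g}(X_t^n)$ over $y_s^{t-1}$, with weights $\prod_{i=s}^{t-1}W_i(y_i|X_i)$ that depend only on $X_s^{t-1}$. Given $X_1^t$, the input has the same law under $\P_s$ as under $\P$. By Jensen's inequality, it is enough to prove that $\E_{\P}[\bar{g}(X_t^n)^2|X_1^t] \leq B^2$ for each $y_s^{t-1}$. If $\tau < t$ for this history, then $g = 0$. So assume that $\tau \geq t$, which means $g = \sum_{i=t}^{\tau}\xi_i$.

Let $\nu$ be the forecast $P_{Y_t^n|Y_1^{t-1} = y_1^{t-1}}$. Under $\nu$, the $\xi_i$ with $i \geq t$ are martingale differences. Part 2 of Lemma \ref{Lemma: Tests} and \eqref{Eq: Budget} give:
\begin{equation}
\label{Eq: Martingale moments}
\E_{\nu}[g] = 0, \qquad \|g\|_{\nu}^2 \leq 0.7\,\delta' .
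\end{equation}
We need to transfer this second moment bound from $\nu$ to $\bar{P}_t$. Since $|M_{t-1}| \leq L$ and $|M_{\tau-1}| \leq L$, we have $|g| \leq 2L + |\xi_{\tau}|$. Split $g$ into $g_1 = g\,\I\{\xi_{\tau} \leq L\}$ and $g_2 = g\,\I\{\xi_{\tau} > L\}$.

As $\xi_{\tau} \geq -\log 2$, we have $|g_1| \leq 3L$. Moreover, $\|\sqrt{\bar{P}_t} - \sqrt{\nu}\|_2^2 \leq \chi^2(\nu\|\bar{P}_t) \leq u$ by Lemma \ref{Lemma: Past}. The triangle inequality in $\ell^2$ gives:
$$ \|g_1\|_{\bar{P}_t} \leq \|g_1\|_{\nu} + 3L\,\big\|\sqrt{\bar{P}_t} - \sqrt{\nu}\big\|_2 \leq \sqrt{0.7\,\delta'} + 3L\sqrt{u} . $$
For the other part, $g_2^2 \leq 9\sum_{i=t}^{\tau}\xi_i^2\,\I\{\xi_i > L\}$. Under $\bar{P}_t$, the conditional pmf of $Y_i$ given $y_t^{i-1}$ is at most $e^{\Gamma}p_i$, by the definition of $\Gamma$. Part 3 of Lemma \ref{Lemma: Tests} and \eqref{Eq: Budget} then give:
$$ \|g_2\|_{\bar{P}_t}^2 \leq \frac{9}{90}\,\E_{\bar{P}_t}\Big[\sum_{i=t}^{\tau} w_i\Big] \leq 0.1\,\delta' . $$
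The functions $g_1$ and $g_2$ have disjoint supports, so:
$$ \|g\|_{\bar{P}_t}^2 \leq \big(\sqrt{0.7\,\delta'} + 3L\sqrt{u}\big)^2 + 0.1\,\delta' \leq \big(\sqrt{0.8\,\delta'} + 3L\sqrt{u}\big)^2 \leq \big(\sqrt{\delta} + 3L\sqrt{u}\big)^2 . $$
Part 2 of Lemma \ref{Lemma: Past} applies because $\E_{\nu}[g] = 0$. It yields:
$$ \E_{\P}[\bar{g}(X_t^n)^2|X_1^t]^{1/2} \leq 2\sqrt{u\delta} + 6Lu \leq \Big(\frac{2}{\sqrt{4000}} + \frac{6}{500}\Big)\delta < B $$
as required.
\end{proof}

Now define a stopping time of the input sequence:
\begin{equation}
\label{Eq: sigma}
\sigma \triangleq \min\Big\{t \geq s : \; t = n, \;\text{ or }\; \sum_{i=s+1}^{t+1} d_i > \frac{2}{5}, \;\text{ or }\; A_t > 4B \Big\} .
\end{equation}
This is a stopping time because $d_{t+1}$ is a function of $X_1^t$. Looking one term ahead guarantees that $\sum_{i=s+1}^{\sigma} d_i \leq 2/5$. The \emph{segment} started at $s$ is the interval $[s,\sigma\wedge\tau]$. Its \emph{exceptional event} is:
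$$ \Ev_s \triangleq \{A_{\sigma} > 4B\} \cup \{|M_{\sigma\wedge\tau}| > L\} . $$

\begin{lemma}[Segment Bounds]
\label{Lemma: Segment}
We have $\E_{\Q_s}[M_{\sigma\wedge\tau}] \leq \delta/4$ and $\Q_s(\Ev_s) \leq 1/2$.
\end{lemma}

\begin{proof}
The input determines $\sigma$, so $\E_{\Q_s}[M_{\sigma\wedge\tau}|X_1^n] = A_{\sigma}$. By \eqref{Eq: sigma} and Lemma \ref{Lemma: BMO}:
$$ A_{\sigma} \leq A_{\sigma-1} + Lu \leq 4B + Lu \leq \delta/4 . $$
This proves the first claim.

For the second claim, we begin by bounding $\P_s(\Ev_s)$. Consider the martingale $N_t \triangleq \E_{\P_s}[A_n|X_1^t]$ for $s \leq t \leq n$. Lemma \ref{Lemma: BMO} at time $t+1$ gives $|N_t - A_t| \leq B$ for $t < n$, and $N_n = A_n$. The same lemma at time $s$ gives $\E_{\P_s}[N_n^2] \leq B^2$. By Doob's maximal inequality:
$$ \P_s(A_{\sigma} > 4B) \leq \P_s\Big(\max_{s \leq t \leq n} |N_t| > 3B\Big) \leq \frac{1}{9} . $$
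By \eqref{Eq: tau}, the event $\{|M_{\sigma\wedge\tau}| > L\}$ is contained in $\{|M_{\tau}| > L\}$, which depends only on $Y_s^n$. Under the forecast $P_{Y_s^n|Y_1^{s-1} = y_1^{s-1}}$, the latter event has probability at most $\delta/L^2$, by \eqref{Eq: Martingale moments} with $t = s$ and Chebyshev's inequality. The law of $Y_s^n$ under $\P_s$ is also a forecast. By Lemma \ref{Lemma: Past}, each of the two is within TV distance $\sqrt{u}/2$ of $\bar{P}_s$. Using $\delta < 1/5$, we get:
$$ \P_s(\Ev_s) \leq \frac{1}{9} + \frac{\delta}{L^2} + \sqrt{u} \leq \frac{1}{9} + \frac{1}{320} + \frac{1}{\sqrt{20000}} < \frac{1}{8} . $$

To change the measure, define a law $\Q'$ as follows. Starting from $x_1^s$, draw $X_t$ from $R(\cdot|X_1^{t-1})$ if $t \leq \sigma$, and from $P(\cdot|X_1^{t-1})$ otherwise. Then apply the channel. The event $\Ev_s$ is determined by the inputs and outputs up to time $\sigma$, so $\Q'(\Ev_s) = \Q_s(\Ev_s)$. The chain rule gives:
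$$ D(\Q'\|\P_s) = \E_{\Q'}\Big[\sum_{i=s+1}^{\sigma} d_i\Big] \leq \frac{2}{5} . $$
If $\Q_s(\Ev_s)$ exceeded $1/2$, data processing through the indicator of $\Ev_s$ would give:
$$ D(\Q'\|\P_s) \geq \frac{1}{2}\log\frac{1/2}{1/8} + \frac{1}{2}\log\frac{1/2}{7/8} = \frac{1}{2}\log\frac{16}{7} > 0.41 $$
which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{Thm: Main}}

\begin{proof}
Partition $\{1,\dots,n\}$ into segments. The first starts at time $1$. If a segment ends at time $t < n$, the next starts at $s = t+1$, and is constructed as in subsection \ref{Sec: Segment} from the realized value of $(X_1^s,Y_1^{s-1})$. Let $I_s$ be the indicator that a segment starts at $s$, and let $J = \sum_s I_s \leq n$ be the number of segments. By \eqref{Eq: tau} and \eqref{Eq: sigma}, $I_s$ is a function of $(X_1^{s-1},Y_1^{s-1})$. We may therefore condition on $(X_1^s,Y_1^{s-1})$, apply Lemma \ref{Lemma: Segment}, and sum over $s$. This gives:
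\begin{equation}
\label{Eq: Summed}
S = \E_{\Q}\Big[\sum_{t=1}^{n}\xi_t\Big] \leq \frac{\delta}{4}\,\E_{\Q}[J], \qquad \E_{\Q}\Big[\sum_{s=1}^{n} I_s\,\I\{\Ev_s\}\Big] \leq \frac{1}{2}\,\E_{\Q}[J] .
\end{equation}

Every segment $[s,t]$ other than the last satisfies at least one of three conditions:
$$ \sum_{i=s}^{t} w_i > \delta, \qquad \sum_{i=s+1}^{t+1} d_i > \frac{2}{5}, \qquad \text{or} \quad \Ev_s \text{ occurs}. $$
The intervals $[s,t]$ are disjoint, and so are their shifts $[s+1,t+1]$. Since all $w_i$ and $d_i$ are non-negative:
$$ J \leq 1 + \frac{1}{\delta}\sum_{t=1}^{n} w_t + \frac{5}{2}\sum_{t=1}^{n} d_t + \sum_{s=1}^{n} I_s\,\I\{\Ev_s\} . $$
Taking expectations, and using \eqref{Eq: Chain rules} and the second inequality in \eqref{Eq: Summed}, we find:
$$ \E_{\Q}[J] \leq 2 + \frac{2S}{\delta} + 5D(R\|P) . $$
The first inequality in \eqref{Eq: Summed} now gives $S \leq \delta/2 + S/2 + (5\delta/4)D(R\|P)$. Hence, by \eqref{Eq: Chain rules}:
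\begin{equation}
\label{Eq: Defective}
D(RW\|PW) \leq 2S \leq 2\delta + 5\delta\,D(R\|P) .
\end{equation}

Finally, concatenate $k$ independent copies of $(P,W)$. By part 3 of Proposition \ref{Prop: Known} and part 1 of Proposition \ref{Prop: Memory}, the longer pair has the same $\etaChi$, $\Psi$, and $\Gamma$, and hence the same $\delta$. Applying \eqref{Eq: Defective} to it, with input pmf $R^{\times k}$, gives:
$$ k\,D(RW\|PW) \leq 2\delta + 5\delta\,k\,D(R\|P) . $$
Divide by $k$ and let $k \to \infty$. Since $R$ was arbitrary, $\etaKL \leq 5\delta = 20000\,(1+\Gamma)\,\Psi\,\etaChi$.
\end{proof}

\section{Proofs of Lower Bounds on the Constant}
\label{Sec: Lower}

\subsection{Very Noisy Channels}

Three of the four examples use the following limit.

\begin{lemma}[Very Noisy Limit]
\label{Lemma: Noisy}
Let $V_t:\X_t \to \R$ be functions such that $(V_1(X_1),\dots,V_n(X_n))$ has mean zero and covariance matrix $\Sigma \neq 0$ under $P$. For small $\epsilon > 0$, let $W_t(y|x) = (1 + \epsilon yV_t(x))/2$ with $y \in \{-1,1\}$. Then $\Gamma \to 0$ as $\epsilon \to 0$, and for every $x_1^n$ in the support of $P$:
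$$ \liminf_{\epsilon \to 0}\frac{\etaKL}{\etaChi} \geq \frac{\sum_{t=1}^{n} V_t(x_t)^2}{2\,\|\Sigma\|\log(1/P(x_1^n))} $$
where $\|\Sigma\|$ is the spectral norm.
\end{lemma}

\begin{proof}
The claim about $\Gamma$ follows from part 4 of Proposition \ref{Prop: Memory}. With $n$ fixed, expanding the product gives $P_Y(y_1^n) = 2^{-n} + O(\epsilon^2)$ and:
$$ \frac{W(y_1^n|x_1^n)}{P_Y(y_1^n)} = 1 + \epsilon\sum_{t=1}^{n} y_tV_t(x_t) + O(\epsilon^2) . $$
The coordinate functions $y_t$ are orthonormal under the uniform pmf. So the matrix in part 2 of Proposition \ref{Prop: Known} has spectral norm $\epsilon\|\Sigma\|^{1/2} + O(\epsilon^2)$. For the point mass $R$ at $x_1^n$, the same expansion gives $D(RW\|PW) = \frac{\epsilon^2}{2}\sum_t V_t(x_t)^2 + O(\epsilon^3)$, while $D(R\|P) = \log(1/P(x_1^n))$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm: Lower}}

\begin{proof}
\textbf{Part 1:} Let the chain keep its state with probability $\lambda \in (0,1)$, and otherwise redraw it from $\textsf{Bernoulli}(p)$. For $V_t(x) = x - p$, we have $\Sigma_{st} = p(1-p)\lambda^{|s-t|}$. Bounding the row sums gives $\|\Sigma\| \leq p(1-p)(1+\lambda)/(1-\lambda)$. For the all-ones word, the bound in Lemma \ref{Lemma: Noisy} is at least:
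$$ \frac{(1-p)(1-\lambda)}{2p(1+\lambda)} \cdot \frac{n}{\log(1/p) - (n-1)\log\big(1 - (1-\lambda)(1-p)\big)} . $$
This tends to $1/(4p)$ if we let $n \to \infty$ and then $\lambda \to 1$.

\textbf{Part 2:} We construct a source with an almost frozen hidden sign. The output rarely reveals the sign under $P$, but a suitable input makes it reveal both values. Let $k$ be a large integer, and set $\epsilon = 1/k$, $m = k^2$, $\beta = k^{-m}$, and $n = 4m$. The letters are $X_t = (Z_t,U_t) \in \{-1,1\} \times \mathbb{Z}_3$.
\begin{itemize}
\item The sign $Z_1$ is uniform. The sign changes with probability $\beta$ between times $2m$ and $2m+1$, and never changes at other times.
\item For $1 \leq j \leq 2m$, the variable $U_{2j-1}$ is uniform and independent of the signs and of the past.
\item Given the past, the increment $U_{2j} - U_{2j-1}$ equals $Z_{2j}$ with probability $\epsilon$, equals $-Z_{2j}$ with probability $\beta$, and equals $0$ otherwise.
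\end{itemize}
This is a Markov chain with uniform marginals, so $\Psi = 6$. The channel outputs $U_t$ with probability $\epsilon$, and an erasure otherwise. Each value of $U_t$ has conditional probability at least $\beta$ given $X_1^{t-1}$, and the erasures are independent of the source. Hence $\Gamma \leq \log(1/\beta) = k^2\log k$.

To bound $\etaChi$, let $Z = (Z_1,Z_n)$, and for any $g = g(Y)$ write:
$$ \Var(\E[g|X]) = \E\big[\Var(\E[g|X]\,|\,Z)\big] + \Var(\E[g|Z]) . $$
Given $Z$, the $2m$ pairs of letters, together with their outputs, are independent. Each pair is completely erased with probability at least $1 - 2\epsilon$. By parts 3 and 4 of Proposition \ref{Prop: Known}, the first term is at most $2\epsilon\Var(g)$. Changing the sign changes the output law of one pair by $\epsilon^2(\epsilon - \beta)$ in TV distance. So the rows of the channel from $Z$ to $Y$ are within TV distance $2m\epsilon^3 = 2\epsilon$ of each other, and the second term is also at most $2\epsilon\Var(g)$. Thus $\etaChi \leq 4/k$.

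To bound $\etaKL$, let $R$ be the point mass on the word with sign $+1$ in the first half, sign $-1$ in the second half, and $(U_{2j-1},U_{2j}) = (0,Z_{2j})$ for all $j$. As $k \to \infty$:
$$ D(R\|P) = \log(2/\beta) + 2m\log(3k) = (3 + o(1))\,k^2\log k . $$
Let $E$ be the event that the output shows an unerased pair with increment $+1$ and an unerased pair with increment $-1$. Then $RW(E) = (1 - (1-1/m)^m)^2 \geq (1 - e^{-1})^2 > 0.39$. Under $P$, this event requires a change of sign or an increment opposite to the sign, so $PW(E) \leq (2m+1)\beta$. Data processing gives:
$$ D(RW\|PW) \geq RW(E)\log\frac{1}{PW(E)} - \log 2 \geq (0.39 - o(1))\,k^2\log k . $$
For large $k$, it follows that $\etaKL \geq 1/8$ and $\etaKL/\etaChi \geq k/32$. Choose $k = \lfloor\sqrt{\gamma/\log\gamma}\rfloor$, so that $k^2\log k \leq \gamma$.

\textbf{Part 3:} With probability $1 - 1/n$, let the letters be independent uniform signs. Otherwise, let them all equal one uniform sign. For $V_t(x) = x$, the matrix $\Sigma$ has diagonal entries $1$ and off-diagonal entries $1/n$, so $\|\Sigma\| \leq 2$. The all-ones word has probability at least $1/(2n)$. Lemma \ref{Lemma: Noisy} gives the limiting bound $n/(4\log(2n))$.

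\textbf{Part 4:} Regard the block as a single letter, and pick a word $x_{\star}$ of probability $p_{\star} \leq 1/2$. For $V(x) = \I\{x = x_{\star}\} - p_{\star}$, Lemma \ref{Lemma: Noisy} gives the limiting bound $(1-p_{\star})/(2p_{\star}\log(1/p_{\star})) \geq 1/(4p_{\star}\log(1/p_{\star}))$.
\end{proof}

\section{Proof of Linear Bounds for $f$-Divergences}
\label{Sec: f}

In this section $f$ is regular. We write $a \lesssim b$ if $a \leq cb$ for a constant $c$ depending only on $f$, and $a \asymp b$ if also $b \lesssim a$.

\subsection{Comparison with KL Divergence}

The next lemma truncates the likelihood ratio at every level, as in the proof of the Marcinkiewicz interpolation theorem.

\begin{lemma}[Comparison with KL Contraction]
\label{Lemma: f versus KL}
For every source and every channel, memoryless or not, $\eta_f \lesssim K_f(1/p_{\star})\,\etaKL$.
\end{lemma}

\begin{proof}
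Write $K = K_f(1/p_{\star})$, and take all expectations with $X \sim P$. For $R \ll P$, the input likelihood ratio is $h = R(X)/P(X) \leq 1/p_{\star}$, and the output likelihood ratio is $\ell = \E[h|Y]$. The definition of $\etaKL$ says that $\E[\phi(\E[h'|Y])] \leq \etaKL\,\E[\phi(h')]$ for every non-negative function $h'$ of $X$ with mean one.

We first treat small values of $\ell$. On $[0,4]$, we have $\tilde{f} \lesssim \phi$. On $[0,1/p_{\star}]$, we have $\phi \lesssim K\tilde{f}$, because $\omega$ is bounded below on $[0,1]$ and $\omega \geq \omega(1)/K$ on $[1,1/p_{\star}]$. Hence:
\begin{equation}
\label{Eq: Small values}
\E[\tilde{f}(\ell)\,\I\{\ell \leq 4\}] \lesssim \etaKL\,\E[\phi(h)] \lesssim K\,\etaKL\,\E[\tilde{f}(h)] .
\end{equation}

For large values, we claim that for every $\lambda \geq 4$:
\begin{equation}
\label{Eq: Level}
\E[\phi(\ell)\,\I\{\ell > \lambda\}] \lesssim \etaKL\,\E[\phi(h)\,\I\{2h > \lambda\}] .
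\end{equation}
Let $h_{\lambda} = \max\{h - \lambda/2, 0\}$, let $m = \E[h_{\lambda}] \leq 1$, and let $h' = 1 - m + h_{\lambda}$. On the event $\{\ell > \lambda\}$, we have $\E[h'|Y] \geq \ell - \lambda/2 \geq \ell/2 \geq 2$, and so $\phi(\ell) \lesssim \phi(\ell/2) \leq \phi(\E[h'|Y])$. Thus the left side of \eqref{Eq: Level} is at most a constant times $\etaKL\,\E[\phi(h')]$. Now $h' = 1 - m$ when $2h \leq \lambda$, and $1 - m \leq h' \leq h$ otherwise. Convexity gives:
$$ \phi(h') \leq \phi(1-m) + \phi(h)\,\I\{2h > \lambda\}, \qquad \phi(1-m) \leq m . $$
Since $t \lesssim \phi(t)$ for $t \geq 2$, we also have $m \lesssim \E[\phi(h)\I\{2h > \lambda\}]$. This proves \eqref{Eq: Level}.

Let $\bar{\omega}(t) = \max_{1 \leq a \leq t}\omega(a)$, which is continuous and non-decreasing. Integrate \eqref{Eq: Level} over $\lambda \in [4,\infty)$ against the Stieltjes measure $d\bar{\omega}$ plus an atom of mass $\bar{\omega}(4)$ at $4$. This gives:
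$$ \E[\tilde{f}(\ell)\,\I\{\ell > 4\}] \leq \E[\phi(\ell)\,\bar{\omega}(\ell)\,\I\{\ell > 4\}] \lesssim \etaKL\,\E[\phi(h)\,\bar{\omega}(2h)\,\I\{h > 2\}] . $$
Suppose $h > 2$. For $a \in [1,h]$, we have $\omega(a) \leq K\omega(h)$. For $a \in [h,2h]$, we have $\omega(a) \leq \tilde{f}(2h)/\phi(h) \lesssim \omega(h)$ by \eqref{Eq: Doubling}. Therefore $\phi(h)\bar{\omega}(2h) \lesssim K\tilde{f}(h)$. Together with \eqref{Eq: Small values}, this shows that $\E[\tilde{f}(\ell)] \lesssim K\,\etaKL\,\E[\tilde{f}(h)]$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm: f}}

\begin{proof}
We use two elementary facts. By convexity, $\tilde{f}(t)/t$ is non-decreasing on $[1,\infty)$. Also, $\phi(t) \asymp t\log t$ on $[2,\infty)$.

\textbf{Part 1:} The linear bound follows from Lemma \ref{Lemma: f versus KL} and Theorem \ref{Thm: Main}. The two facts give $\omega(a)/\omega(b) \lesssim (\log b)/(\log a)$ for $2 \leq a \leq b$. Since $\omega \asymp 1$ on $[1,2]$, we get $K_f(T) \lesssim \log T$ for $T \geq 2$.

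\textbf{Part 2:} Fix integers $1 \leq j \leq m \leq n$. Let the channel reveal each bit with probability $j/m$ and erase it otherwise. For one letter, $\etaChi = j/m$, and by tensorization the same holds for the block. Let $R$ be $P$ conditioned on the first $m$ bits being zero. Then:
$$ D_f(R\|P) = 2^{-m}\tilde{f}(2^m) + (1 - 2^{-m})\tilde{f}(0) \lesssim 2^{-m}\tilde{f}(2^m) \asymp m\,\omega(2^m) . $$
Let $N$ be the number of revealed bits among the first $m$. It is binomial with integer mean $j$, so $j$ is its median \cite{KB}. Given the erasure pattern, the output likelihood ratio equals $2^N$ on an event of probability $2^{-N}$ under $PW$. Hence:
$$ D_f(RW\|PW) \geq \E[2^{-N}\tilde{f}(2^N)] \geq \tfrac{1}{2}\,2^{-j}\tilde{f}(2^j) \asymp j\,\omega(2^j) . $$
It follows that $\eta_f/\etaChi \gtrsim \omega(2^j)/\omega(2^m)$. The function $\omega$ varies by a bounded factor on each interval $[2^{i-1},2^i]$ with $i \geq 1$. For $i = 1$ this is continuity. For $i \geq 2$ it holds because $\tilde{f}$ and $\phi$ are increasing and both satisfy \eqref{Eq: Doubling}. So the maximum of $\omega(2^j)/\omega(2^m)$ over $1 \leq j \leq m \leq n$ is at least a constant times $K_f(2^n)$.
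\end{proof}

\section{Conclusion}
\label{Sec: Conclusion}

For memoryless channels, we replaced the reciprocal of the smallest block probability in the KL bound of \cite{MZ} by $C(1+\Gamma)\Psi$, where $\Psi$ and $\Gamma$ both tensorize. For Markov sources with bounded $\Gamma$, this gives a single-letter constant of optimal order. For regular $f$-divergences, we identified the additional factor $K_f$ and showed that it has the optimal order for independent uniform bits.

Three problems remain. The best exponent of $\Gamma$ lies between $1/2$ and $1$, and we have not determined it. The best value of $C$ lies between $1/4$ and $2 \times 10^4$. Finally, $\Psi$ relies on a linear ordering of the letters, and it would be useful to find a counterpart for random fields in two or more dimensions.

\appendices

\section{Proof of Proposition \ref{Prop: Memory}}
\label{App: Memory}

\begin{proof}
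\textbf{Part 1:} Suppose $t$ belongs to one of the two concatenated blocks. In the ratio defining $\Psi$, the probability of the other block cancels. In the ratio defining $\Gamma$, conditioning on outputs of the other block has no effect. So the ratios that occur are exactly those of the two separate pairs. The concatenated output has full support if and only if both outputs do.

\textbf{Part 2:} For the upper bound, use $P(x_1^n) \leq P(x_1^t)$ and $P(x_t^n) \geq p_{\star}$. For the lower bound, fix a word $x_1^t$ of positive probability and sum $P(x_1^n)/P(x_1^t) \leq \Psi P(x_t^n)$ over $x_{t+1}^n$. This gives $1 \leq \Psi P_{X_t}(x_t)$.

\textbf{Part 3:} Given $S_t$, the words $X_1^t$ and $X_t^n$ are independent. So $P(x_1^n)/P(x_1^t)$ is an average of the probabilities $\P(X_t^n = x_t^n|S_t = a)$ over states $a$. Each of these is at most $P(x_t^n)/\P(S_t = a) \leq P(x_t^n)/q$. For a Markov source, take $S_t = X_t$ and use part 2.

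\textbf{Part 4:} Under either condition, the pmfs $P_{Y_t|X_1^{t-1} = a}$ are entrywise within a factor $\kappa$ of each other. In particular, they are all positive on $\Y_t$. Since $Y_1^{t-1} \to X_1^{t-1} \to Y_t$ is a Markov chain, each pmf $P_Y(\cdot|y_s^{t-1})$ is a mixture of them. By induction on $t$, the output has full support. Any two such mixtures are within a factor $\kappa$, so $\Gamma \leq \log\kappa$. Independent letters satisfy the second condition with $\kappa = 1$.
\end{proof}

\section{Concave Difference Quotients Imply \eqref{Eq: Doubling}}
\label{App: Regular}

\begin{proof}
Suppose $(f(t) - f(0))/t$ is concave. Then $G(t) \triangleq (f(t) - f(0))/t + f(0)$ is concave with $G(1) = 0$, and direct computation gives:
$$ t\,G(t) = \tilde{f}(t) + \tilde{f}(0)(t-1) . $$
Let $t \geq 2$. Then $G(t) \geq 0$, and concavity gives $G(2t) \leq \frac{2t-1}{t-1}G(t) \leq 3G(t)$. Convexity of $\tilde{f}$ gives $\tilde{f}(t) \geq (t-1)\tilde{f}(2)$. Therefore:
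$$ \tilde{f}(2t) \leq 2t\,G(2t) \leq 6t\,G(t) \leq 6\left(1 + \frac{\tilde{f}(0)}{\tilde{f}(2)}\right)\tilde{f}(t) $$
which is \eqref{Eq: Doubling}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} R. Ahlswede and P. G\'{a}cs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol. 4, pp. 925--939, 1976.

\bibitem{Raginsky} M. Raginsky, ``Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, pp. 3355--3389, 2016.

\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017, pp. 211--249.

\bibitem{MZ} A. Makur and L. Zheng, ``Linear bounds between contraction coefficients for $f$-divergences,'' arXiv:1510.01844.

\bibitem{Witsenhausen} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol. 28, pp. 100--113, 1975.

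\bibitem{CIR} J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta, and G. Zb\u{a}ganu, ``Relative entropy under mappings by stochastic matrices,'' \emph{Linear Algebra Appl.}, vol. 179, pp. 211--235, 1993.

\bibitem{GR} L. Gao and C. Rouz\'{e}, ``Complete entropic inequalities for quantum Markov chains,'' arXiv:2102.04146.

\bibitem{NS} T. Nishiyama and I. Sason, ``On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications,'' arXiv:2004.11197.

\bibitem{GZB} I. George, A. Zheng, and A. Bansal, ``Divergence inequalities with applications in ergodic theory,'' arXiv:2411.17241.

\bibitem{VEG} A. Vandenbroucque, A. R. Esposito, and M. Gastpar, ``Contraction of R\'{e}nyi divergences for discrete channels,'' arXiv:2609.34570.

\bibitem{OP} O. Ordentlich and Y. Polyanskiy, ``Strong data processing constant is achieved by binary inputs,'' arXiv:2010.01987.

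\bibitem{CP} P. Caputo and D. Parisi, ``Block factorization of the relative entropy via spatial mixing,'' arXiv:2004.10574.

\bibitem{CLV} Z. Chen, K. Liu, and E. Vigoda, ``Optimal mixing of Glauber dynamics: Entropy factorization via high-dimensional expansion,'' arXiv:2011.02075.

\bibitem{BCCPSV} A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. \v{S}tefankovi\v{c}, and E. Vigoda, ``On mixing of Markov chains: Coupling, spectral independence, and entropy factorization,'' arXiv:2103.07459.

\bibitem{Bradley} R. C. Bradley, ``Basic properties of strong mixing conditions. A survey and some open questions,'' \emph{Probab. Surv.}, vol. 2, pp. 107--144, 2005.

\bibitem{JN} F. John and L. Nirenberg, ``On functions of bounded mean oscillation,'' \emph{Comm. Pure Appl. Math.}, vol. 14, pp. 415--426, 1961.

\bibitem{Le} K. L\^{e}, ``Quantitative John--Nirenberg inequality for stochastic processes of bounded mean oscillation,'' arXiv:2210.15736.

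\bibitem{vdG} S. van de Geer, \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem{KB} R. Kaas and J. M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statist. Neerlandica}, vol. 34, pp. 13--18, 1980.

\end{thebibliography}

\end{document}
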